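\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Non-uniqueness for a controlled nonlinear kinetic Fokker-Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniqueness is studied for a controlled kinetic flocking equation whose diffusion coefficient is the convolution of the particle density with a communication rate $U$. Breiten and Kunisch introduced a class of weak solutions for this equation and left uniqueness open. It is shown that their small solutions are unique, but that uniqueness fails in general. Let $U$ be smooth, radial, positive precisely on an annulus, and not too flat at its inner edge. Then, in every dimension and for every $p<\infty$, there are an arbitrarily small time-independent force in $W^{1,p}$ and a continuous initial density with a vacuum region for which a continuum of nonnegative solutions exists on a short time interval. The example is sharp in two respects. For Lipschitz forces and smooth compactly supported $U$, nonnegative solutions are unique even in the presence of vacuum. Further, solutions cannot separate at the initial time if the datum is nonnegative and its weighted $L^2$ distance from the Maxwellian is below $|\{U>0\}|^{1/2}$. The example attains this distance up to a factor which tends to one as the ratio of the radii of the annulus tends to zero.
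\end{abstract}

{\bf Keywords:} nonlinear kinetic Fokker-Planck, non-uniqueness, degenerate diffusion, control-to-state mapping\\

{\bf MSC codes:} 35A02, 35Q83, 35Q84, 49J20, 60H10

\section{Introduction}\label{sec:intro}

We ask whether the initial value and the control determine the solution of
\begin{equation}\label{eq:kfp}
\begin{aligned}
\partial_tf+v\cdot\nabla_xf+U*\rho_{vf}\cdot\nabla_vf&=U*\rho_f\,\nabla_v\cdot(\nabla_vf+vf)+u(\alpha\cdot\nabla_vf),\\
f(0,x,v)&=f_0(x,v),
\end{aligned}
\end{equation}
where $x,v\in\R^d$, $\rho_f=\int f\dd v$ and $\rho_{vf}=\int vf\dd v$. The scalar control $u\in L^\infty(0,T)$ acts through a vector field $\alpha=\alpha(x)$ in $L^2\cap L^\infty$. The communication rate $U\in L^2(\R^d)$ is always assumed to be continuous, radial and nonnegative with integral one. For $u\equiv0$ this is the flocking model of Duan, Fornasier and Toscani \cite{DFT}. It describes particles which move according to
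\begin{equation}\label{eq:sde}
\mathrm dx_t=v_t\dd t,\qquad \mathrm dv_t=\big(E(t,x_t)-a(t,x_t)v_t\big)\dd t+\sqrt{2a(t,x_t)}\dd W_t,
\end{equation}
with $a=U*\rho_f$, $b=U*\rho_{vf}$ and $E=b-u\alpha$. Thus the noise felt by a particle is determined by the mass which it sees. The Maxwellian $\mu(v)=(2\pi)^{-d/2}e^{-|v|^2/2}$ is an equilibrium of the uncontrolled equation.

Breiten and Kunisch \cite{BK} introduced a class of weak solutions $f=\mu+\mu y$ to \eqref{eq:kfp} and proved existence for small data and controls. They obtained uniqueness only among the states of minimal cost that belong to an optimal control, again under smallness conditions \cite[Proposition 13]{BK}. They name the missing uniqueness as the obstacle to first order optimality conditions.

For the uncontrolled equation on the torus, with $U$ smooth and positive near the origin, Shvydkoy \cite{Shv} proved global existence for large data and uniqueness for data without vacuum. Non-uniqueness is known for several other mean-field equations. Early examples are due to Scheutzow \cite{Sch}. L\"u \cite{Lu} uses convex integration to obtain infinitely many solutions of nonlinear Fokker-Planck equations with drifts in supercritical Lebesgue classes. Closest to our mechanism is the work of Bergerhausen, Nikolaev and Pr\"omel \cite{BNP}, in which a law-dependent noise either stays zero or switches itself on. Their equation is scalar, starts from a Dirac mass, and has a noise amplitude which is only H\"older continuous in space. These examples do not apply to the class of \cite{BK}, where the force is bounded and solutions are densities with square integrable velocity gradient. Moreover, for smooth $U$ the amplitude $\sqrt{2a}$ is Lipschitz in $x$.

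Our main result, Theorem \ref{thm:main}, shows that uniqueness nevertheless fails. It concerns smooth rates with $\{U>0\}=\{2r<|x|<R\}$ which are not too flat at $|x|=2r$. Alignment on an annulus is familiar from zonal swarming models \cite{Cou}, and such rates satisfy all assumptions on $U$ made in \cite{BK}. For every $p<\infty$ we find an arbitrarily small $\alpha\in W^{1,p}$ and a continuous datum $0\le f_0\le\mu$ such that the control $u\equiv1$ has a continuum of nonnegative states on a short time interval. Two uniqueness results show that the example is sharp. By Theorem \ref{thm:lip} it cannot be realized with $p=\infty$. By Proposition \ref{prop:nondeg}, separation at $t=0$ from a datum $f_0\geq0$ requires $\|y_0\|_Y^2\ge|\{U>0\}|$, while our datum satisfies
\begin{equation}\label{eq:size}
\|y_0\|_Y^2\le\frac{(R+300r)^d}{R^d-(2r)^d}\,|\{U>0\}|.
\end{equation}
The factor tends to one as $r/R\to0$.

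The idea is as follows. Particles in the ball $B_r$ do not see each other. If the ball is surrounded by vacuum, they feel almost no noise. We let the force create potential barriers at two antipodal points of $\partial B_r$. They are shaped like Norton's dome \cite{Nor}, so that a particle with barely enough energy passes them quickly. Towards each barrier we send a sequence of packets, of which the $n$-th arrives at time $1/n$ with slightly too little energy. If all packets are reflected, the noise stays too weak to help any of them across. If a part of one packet passes, it is seen from the opposite side, and it produces enough noise to help a later packet across. Since there is no first packet, both scenarios are consistent. As in \cite{BNP}, we realize them by a Schauder argument in sets of coefficients defined by upper and lower barriers. Two further difficulties have to be handled. Fast particles from far away produce some noise immediately, and the velocity gradient has to remain square integrable although the diffusion degenerates.

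The remainder of this section fixes the solution concept and the notation. Section \ref{sec:lin} treats the linear equation with a diffusion that may vanish at $t=0$. The uniqueness results are given in section \ref{sec:nonlin}, and the example is constructed in section \ref{sec:ex}. We close with some open questions. Three technical proofs are collected in the appendix.

\paragraph{The perturbed form of \eqref{eq:kfp}.}
For given $a(t,x)$ and $E(t,x)$ let
\[
\cL h=\partial_th+v\cdot\nabla_xh+E\cdot(\nabla_vh-vh)+aR_0h,\qquad R_0=-\Delta_v+v\cdot\nabla_v .
\]
Then $f=\mu h$ solves the Fokker-Planck equation of \eqref{eq:sde} if and only if $\cL h=0$. For $h=1+y$ this reads $\cL y=E\cdot v$. We write $a[y]=1+U*\rho_{\mu y}$ and $b[y]=U*\rho_{v\mu y}$. With the spaces recalled below, a \emph{solution} to \eqref{eq:kfp} is a function $y\in C([0,T];Y)\cap L^2(0,T;V_v)$ with $y(0)=y_0:=f_0/\mu-1$ which satisfies
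\begin{equation}\label{eq:y}
\cL y=E\cdot v,\qquad a=a[y],\qquad E=b[y]-u\alpha
\end{equation}
in the sense of distributions. This is equivalent to \cite[Definition 8]{BK}. Indeed, with $A=-R_0-v\cdot\nabla_x$, equation \eqref{eq:y} has the form $\dot y=Ay+g$ with $g\in L^2(0,T;V_v')$, and $C_0^\infty(\R^{2d})$ is a core for $A^*$, see \cite[Section 2]{BK}. We call a solution \emph{nonnegative} if $f=\mu(1+y)\ge0$.

\paragraph{Notation.}
As in \cite{BK}, we use $Y=L^2(\R^{2d};\mu\dd x\dd v)$, $V_v=\{y\in Y\mid\nabla_vy\in Y^d\}$ and $H^1_\mu=\{y\in Y\mid\nabla_{x,v}y\in Y^{2d}\}$. The norm and inner product of $Y$ and $Y^d$ are $\|\cdot\|$ and $(\cdot,\cdot)$. The duality between $V_v'$ and $V_v$ is $\langle\cdot,\cdot\rangle$, so that
\[
\langle aR_0h,\varphi\rangle=(a\nabla_vh,\nabla_v\varphi),\qquad\langle E\cdot(\nabla_vh-vh),\varphi\rangle=-(hE,\nabla_v\varphi).
\]
Further, $\jb{v}=(1+|v|^2)^{1/2}$, and $B_s$ is the ball of radius $s$ around the origin. The inequalities of Bessel and Young give
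\begin{equation}\label{eq:ab}
|a[y]-1|\le\|U\|_{L^2}\|y\|,\qquad|b[y]|\le\|U\|_{L^2}\|y\|,\qquad\|b[y]\|_{L^2}\le\|y\|.
\end{equation}
Derivatives in $x$ obey the same bounds with the corresponding derivatives of $U$.

\section{The linear equation}\label{sec:lin}

We rely on three standard facts, cf.\ \cite[Appendix A]{Deg}. First, multiplication by $|v|$ is bounded from $V_v$ to $Y$. Second, if $y\in L^2(0,T;V_v)$ and $g=\partial_ty+v\cdot\nabla_xy\in L^2(0,T;V_v')$, then $y\in C([0,T];Y)$ and
\begin{equation}\label{eq:chain}
\tfrac{\mathrm d}{\mathrm dt}\|y\|^2=2\langle g,y\rangle,\qquad\tfrac{\mathrm d}{\mathrm dt}\|y_+\|^2=2\langle g,y_+\rangle .
\end{equation}
By the first fact, mollification in $x$ reduces this to the usual parabolic chain rule. Third, let $\mathcal B(t)\colon V_v\to V_v'$ be measurable in $t$, uniformly bounded and uniformly coercive. Then Lions' theorem provides a solution in $L^2(0,T;V_v)$ to $\partial_ty+v\cdot\nabla_xy+\mathcal By=g$ for every $g\in L^2(0,T;V_v')$ and every initial value in $Y$.

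In this section $a$ and $E$ are given continuous functions with
\begin{equation}\label{eq:coef}
0\le a\le M,\qquad|E|\le M,\qquad\inf_{[\tau,T]\times\R^d}a>0\quad\text{for all }\tau>0 .
\end{equation}
We set $K=(d+4)(M+1)$ and assume that $KT\le1$. For $\kappa\in\{-1,0,1\}$ let $\|h\|_\kappa=\|e^{\kappa\jb x}h\|$. Let $\mathcal Y_\kappa$ consist of those $h$ for which $e^{\kappa\jb x}h\in C([0,T];Y)\cap L^2(\tau,T;V_v)$ for all $\tau>0$.

\begin{lemma}\label{lem:lin}
Suppose that $\|e^{\jb v}h_0\|_\kappa<\infty$ and $\|e^{\jb v}g(\cdot)\|_\kappa\in L^2(0,T)$. Then $\cL h=g$, $h(0)=h_0$ has a solution $h\in\mathcal Y_\kappa$, which is unique in $\mathcal Y_{-1}$. It satisfies
\begin{equation}\label{eq:energy}
\|h(t)\|_\kappa^2+\int_0^t\|\sqrt a\,\nabla_vh\|_\kappa^2\dd s\le\Big(\|e^{\jb v}h_0\|_\kappa+\int_0^t\|e^{\jb v}g\|_\kappa\dd s\Big)^2 .
\end{equation}
If $h_0\ge0$ and $g\ge0$, then $h\ge0$.
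\end{lemma}

The proof can be found in the appendix. To follow individual particles we use the superposition principle \cite[Theorem 2.5]{Tre}, which extends \cite{Fig}. It concerns a narrowly continuous curve of probability measures which solves a Fokker-Planck equation whose Borel coefficients are integrable along the curve. It states that such a curve consists of the time marginals of a solution to the associated martingale problem. We also recall from \cite{RY} that a continuous martingale $Q$ with $Q_0=0$ and quadratic variation at most $\beta$ satisfies
\begin{equation}\label{eq:bern}
\Prob\big(\sup|Q|\ge\lambda\mid\mathcal F_0\big)\le2e^{-\lambda^2/(2\beta)} .
\end{equation}

\begin{lemma}\label{lem:rep}
Let $h_0\ge0$ be bounded and vanish for large $|x|$, let $m=\int\mu h_0>0$, and let $h$ be the solution from Lemma \ref{lem:lin} with $g=0$. Then $\mu h(t)/m$ is the law of $(x_t,v_t)$ for a weak solution to \eqref{eq:sde}. With $Z_t=\int_0^t\sqrt{2a}\dd W$ and $Z_t^*=\sup_{s\le t}|Z_s|$ we have
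\begin{equation}\label{eq:vel}
\sup_{s\le t}|v_s-v_0|\le e^{Mt}\big(Mt(1+|v_0|)+Z_t^*\big),\qquad\Prob(Z_t^*\ge\lambda\mid x_0,v_0)\le2d\,e^{-\lambda^2/(4dMt)} .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:lin} with $\kappa=1$, the function $f=\mu h$ is nonnegative and $\jb vf\in C([0,T];L^1)$. Testing with cutoff functions shows that its mass is constant. Hence the superposition principle applies. The estimates follow from Gronwall's inequality and \eqref{eq:bern}.
\end{proof}

\section{The nonlinear equation}\label{sec:nonlin}

Here we determine what an example of non-uniqueness requires. Let $y_1,y_2$ be solutions with the same $y_0$ and $u$. We set $\hat y=y_2-y_1$, $\hat a=a[y_2]-a[y_1]$ and $\hat b=b[y_2]-b[y_1]$. If $\cL$ is formed with the coefficients $a,E$ of $y_1$, then
\begin{equation}\label{eq:diff}
\langle\cL\hat y,\varphi\rangle=\big(\hat b(1+y_2)-\hat a\nabla_vy_2,\nabla_v\varphi\big),\qquad\hat y(0)=0 .
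\end{equation}
The first result is elementary. It is the counterpart in the present class of the uniqueness statement in \cite{Shv}.

\begin{proposition}\label{prop:nondeg}
If $a[y_1]\ge c>0$ on $[0,\tau]\times\R^d$, then $y_1=y_2$ on $[0,\tau]$. This is the case for some $\tau>0$ whenever $f_0\ge0$ and $\|y_0\|^2<|\{U>0\}|$.
\end{proposition}

\begin{proof}
From \eqref{eq:ab}, \eqref{eq:chain} and \eqref{eq:diff} we obtain
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\|\hat y\|^2+c\|\nabla_v\hat y\|^2\le C(1+\|y_2\|_{V_v})\|\hat y\|\|\nabla_v\hat y\| .
\]
The inequalities of Young and Gronwall give $\hat y=0$. Now let $f_0\ge0$. If $a[y_0](x)=0$ for some $x$, then $y_0=-1$ a.e.\ on $(x-\{U>0\})\times\R^d$, so that $\|y_0\|^2\ge|\{U>0\}|$. Otherwise $a[y_0]$ is continuous and positive and tends to one at infinity. Its infimum is then positive, and by \eqref{eq:ab} this persists for a short time.
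\end{proof}

In particular, a solution with $\|y\|_{C([0,T];Y)}<\|U\|_{L^2}^{-1}$ is unique. This covers the solutions constructed in \cite[Theorem 10]{BK}. The second result allows for vacuum and includes the uncontrolled equation.

\begin{theorem}\label{thm:lip}
Let $U\in C_0^\infty(\R^d)$ and let $\alpha$ be Lipschitz continuous. If \eqref{eq:kfp} has a nonnegative solution on $[0,T]$, then it has no other solution.
\end{theorem}

The proof is by duality and is deferred to the appendix.

\section{A control with a continuum of states}\label{sec:ex}

From now on the communication rate is of the following type.

\begin{assumption}\label{ass:U}
$U\in C_0^\infty(\R^d)$ and $\{U>0\}=\{2r<|x|<R\}$ with $0<2r<R$. For every $\sigma>0$ we have $(|x|-2r)^\sigma\log U(x)\to0$ as $|x|\downarrow2r$.
\end{assumption}

An example is a multiple of $\exp(-\log^2(|x|-2r)-\log^2(R-|x|))$.

\begin{theorem}\label{thm:main}
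Let $d\ge1$, let Assumption \ref{ass:U} hold, and let $p\in(d,\infty)$ and $\varepsilon>0$. Then there exist
\begin{itemize}
\item a compactly supported vector field $\alpha$ with $\|\alpha\|_{W^{1,p}}\le\varepsilon$,
\item a continuous $y_0\in H^1_\mu$ with $-1\le y_0\le0$ and $y_0=0$ for $|x|\ge R+300r$,
\end{itemize}
and $T_0>0$ such that, for $u\equiv1$ and every $T\in(0,T_0]$, equation \eqref{eq:kfp} has a continuum of nonnegative solutions. Two of them differ at every time $t\in(0,T]$.
\end{theorem}

The properties of $y_0$ imply \eqref{eq:size}. If one of the solutions is taken as the target in the tracking functional of \cite[Section 4]{BK}, then the same control has different costs. So in general that functional is defined only on control-state pairs.

We first construct the data. Then we study the linear equation for a class of prescribed coefficients, and finally we solve a fixed point problem in this class.

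\paragraph{The force.}
Write $x=(x_1,x')$ and $v=(v_1,v')$, where the primed variables are absent for $d=1$. Let $e_1$ be the first unit vector, and put
\[
q=3p,\qquad\gamma=1-2/q,\qquad z=x_1-r,\qquad w=v_1 .
\]
Let $\chi\in C_0^\infty(B_2)$ equal one on $B_1$. For $0<\eta\le r/10$ with $R-5\eta>2r$ define
\[
F(x)=q(q-1)\sgn(z)|z|^\gamma\,\chi\Big(\frac{x-re_1}{\eta}\Big)e_1\quad\text{for }x_1\ge0,\qquad F(-x)=-F(x),
\]
and $\alpha=-F$, so that $E=b+F$. Since $p(1-\gamma)<1$, we have $F\in W^{1,p}$. By scaling we can fix $\eta$ so small that $\|F\|_{W^{1,p}}+\|F\|_{L^2}+\|F\|_{L^\infty}\le\min(1,\varepsilon)$. Near $re_1$ we use the quantities
\[
\theta=\sgn(z)|z|^{1/q},\qquad H=w^2-q^2|z|^{1+\gamma}=w^2-q^2|\theta|^{2q-2}.
\]
The energy $H$ is conserved by $\ddot x=F(x)$ in $\{|x-re_1|<\eta\}$, and $H<0$ implies $z\ne0$. Along any path with $\dot z=w$ we have
\begin{equation}\label{eq:clock}
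\dot\theta^2=1+\frac{H}{q^2|\theta|^{2q-2}}\qquad\text{where }\theta\ne0 .
\end{equation}
Thus $-\theta$ is the time which an incoming particle with $H=0$ needs to reach the top $z=0$ of the barrier.

\paragraph{The scales.}
Let $D=299r$ and
\[
\omega(t)=\exp\Big(-\frac{D^2}{124\,t^2}\Big),\qquad\ell(t)=\omega(t)^{\frac1{2d}},\qquad t_n=\frac1n,\qquad\omega_n=\omega(t_n),\qquad\ell_n=\ell(t_n).
\]
Since $62(300/299)^2<63$ and $62(297/299)^2>61$, we have, as $t\to0$,
\begin{equation}\label{eq:gauss}
\omega(t)^{63}=o\big(e^{-(D+r)^2/(2t^2)}\big),\qquad e^{-(D-2r)^2/(2t^2)}=o\big(\omega(t)^{61}\big).
\end{equation}
The energy deficit and the mass of the $n$-th packet will be
\[
\delta_n=\omega_n^{30},\qquad m_n=\omega_n^{55}.
\]
A diffusion coefficient of size $\omega_n^{61}\ll\delta_n^2$ is too weak to compensate the deficit, and one of size $\omega_n^{59}\gg\delta_n^2$ is strong enough.

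Below, $c$ and $C$ denote positive constants which depend only on $d,U,q,\eta$ and fixed cutoff functions, and all $o(\cdot)$ terms are uniform in the same sense. We choose $n_0$ large, and consider only $n\ge n_0$ and $t\le T\le T_0:=1/n_0$. Inequalities which hold for large $n$ and small $t$ will therefore be used without comment. Note that $\omega(s)=\omega(t)^{1+o(1)}$ if $s/t\to1$, that powers of $t$ are $\omega(t)^{o(1)}$, and that $\sum_{k\ge n}\omega_k^j\le C\omega_n^j$ for $j\ge1$. A quantity is called \emph{negligible} if it is at most $C\exp(-ct^{-4})$. It is then $o(\omega(t)^j)$ for every $j$.

\paragraph{The initial value.}
On $G_n=\{w>0,\ -2t_n<\theta<-n^{-3},\ |H|<3\delta_n\}$ let
\[
S_n=\int_{-t_n^q}^z\big(H+q^2|\xi|^{1+\gamma}\big)^{-1/2}\dd\xi,\qquad H=H(z,w).
\]
Fix $0\le\psi\in C_0^\infty(-1,1)$ with $\psi(0)=1$. For $0\le t\le t_{n+1}$ we define
\[
\bar f_n(t,x,v)=A_n\,\psi\Big(\frac{2H}{\delta_n}+3\Big)\,\psi\big(n^3(S_n-t)\big)\,\psi\Big(\frac{|x'-tv'|^2+|v'|^2}{\ell_n^2}\Big)
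\]
on $G_n$, and $\bar f_n=0$ elsewhere. The constant $A_n$ is determined by $\int\bar f_n(0)=m_n$.

\begin{lemma}\label{lem:packet}
For $t\le t_{n+1}$, the function $\bar f_n$ is a smooth solution to $\partial_t\bar f_n+v\cdot\nabla_x\bar f_n+F\cdot\nabla_v\bar f_n=0$. On its support
\begin{equation}\label{eq:supp}
-2\delta_n\le H\le-\delta_n,\qquad|\theta-t+t_n|\le2n^{-3},\qquad|x|<r,\qquad|v|<1 .
\end{equation}
Moreover, $A_n\le\omega_n^{24}$ and $\|\nabla_{x,v}^j\bar f_n(t)\|_{L^2}^2\le\omega_n^{79-60j}$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
In the integral defining $S_n$ we have $H+q^2|\xi|^{1+\gamma}\ge n^{-C}$. Hence $|S_n-\theta-t_n|\le n^C\delta_n$, and the derivatives of $S_n$ and $H$ up to order two are at most $n^C$ on $G_n$. This gives the first two statements in \eqref{eq:supp}. It follows that $\theta\le-n^{-2}/2$ on the support, which is therefore a compact subset of $G_n$. On it, $|x|\le r-(n^{-2}/2)^q+2\ell_n<r$, while $|x-re_1|$ and $|v|$ tend to zero as $n\to\infty$. The equation holds because $H$, $S_n-t$, $x'-tv'$ and $v'$ are first integrals.

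The map $(z,w)\mapsto(S_n,H)$ has Jacobian $2$. Thus the support has measure at most $C\delta_nn^{-3}\ell_n^{2d-2}$, and $A_n\le Cm_nn^3\delta_n^{-1}\ell_n^{2-2d}=Cn^3\omega_n^{24+1/d}$. Each derivative costs at most a factor $n^C\delta_n^{-1}$. Therefore
\[
\|\nabla^j\bar f_n(t)\|_{L^2}^2\le n^Cm_n^2\delta_n^{-1-2j}\ell_n^{2-2d}=n^C\omega_n^{79-60j+1/d}.\qedhere
\]
\end{proof}

Let $\zeta\colon\R^d\to[0,1]$ be smooth with $\zeta=0$ for $|x|\le R+D$ and $\zeta=1$ for $|x|\ge R+D+\eta$. We set
\begin{equation}\label{eq:f0}
f_0(x,v)=\zeta(x)\mu(v)+\sum_{n\ge n_0}\big(\bar f_n(0,x,v)+\bar f_n(0,-x,-v)\big).
\end{equation}
The first summand is called the background. The summands have disjoint supports, and by Lemma \ref{lem:packet} the function $y_0=f_0/\mu-1$ has the properties listed in Theorem \ref{thm:main}.

\paragraph{Prescribed coefficients.}
Let $C_0=\|e^{\jb v}1_{\{|x|\le R+300r\}}\|$ and
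\[
M=2+(2\|U\|_{L^2}+1)(C_0+1),\qquad c_0=\min\Big\{1,\ \frac{|B_1||B_{\eta/2}|}{2\sqrt e\,(2\pi)^{d/2}}\min_{R-5\eta\le|x|\le R-\eta}U(x)\Big\}.
\]
We denote by $\cK$ the set of continuous pairs $(a,b)\colon[0,T]\times\R^d\to\R\times\R^d$ which for all $t\in(0,T]$ satisfy
\begin{align}
a(t,x)+|b(t,x)|+\|b(t)\|_{L^2}&\le M-1&&\text{for all }x,\label{eq:K1}\\
a(t,x)&\ge c_0\exp\Big(-\frac{(D+r-|x|)_+^2}{2t^2}\Big)&&\text{for all }x,\label{eq:K2}\\
a(t,x)+|b(t,x)|&\le\omega(t)^{54}&&\text{for }|x|\le r+t^{3q/2}.\label{eq:K3}
\end{align}
This set is convex and closed under locally uniform convergence. By \eqref{eq:gauss}, its elements satisfy $a(t,x)\ge\omega(t)^{63}$ everywhere, and \eqref{eq:coef} holds with $E=b+F$.

\begin{definition}
A pair $(a,b)$ is \emph{quiet} at time $t$ if $a(t,x)+|b(t,x)|\le\omega(t)^{61}$ for $|x|\le r+\ell(t)$. It is \emph{noisy} at time $t$ if $a(t,x)\ge\omega(t)^{59}$ on both balls $|x\pm re_1|\le(4t^2)^q$.
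\end{definition}

The two properties exclude each other at $x=re_1$. Let $\chi_1\colon\R^d\to[0,1]$ be smooth, with $\chi_1=0$ on $B_{2r}$ and $\chi_1=1$ outside $B_{3r}$, and put
\[
a^{\rm q}=\omega(t)^{61}+c_0\chi_1(x),\qquad a^{\rm n}=\omega(t)^{59}+c_0\chi_1(x).
\]
By \eqref{eq:gauss}, the pairs $(a^{\rm q},0)$ and $(a^{\rm n},0)$ belong to $\cK$. The first is quiet and the second is noisy at all times.

For $(a,b)\in\cK$, let $y\in\mathcal Y_0$ be the solution to $\cL y=E\cdot v$, $y(0)=y_0$ from Lemma \ref{lem:lin}, and define
\[
\cT(a,b)=(a[y],b[y]).
\]
By \eqref{eq:energy} we have $\|y(t)\|\le C_0+CT\le C_0+1$. Hence $\cT(a,b)$ satisfies \eqref{eq:K1}, by \eqref{eq:ab}. Lemma \ref{lem:lin} with $\kappa=-1$ shows that
\begin{equation}\label{eq:dec}
1+y=h_{\rm b}+\sum_{n\ge n_0}(h_n+h_n^-),
\end{equation}
where the terms are the nonnegative solutions to $\cL h=0$ whose initial values are the summands of \eqref{eq:f0} divided by $\mu$. All our conditions on the coefficients are invariant under $(x,v)\mapsto(-x,-v)$. Every estimate for $h_n$ thus has a mirror image for $h_n^-$. The background is described by the next lemma, which is proved in the appendix.

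\begin{lemma}\label{lem:bg}
Let $(a,b)\in\cK$. Then $U*\rho_{\mu h_{\rm b}}$ satisfies the lower bound \eqref{eq:K2}, and $\int_0^T\|\nabla_vh_{\rm b}\|^2\dd t\le C$. For $0\le s\le R+D-r/2$,
\begin{equation}\label{eq:bg}
\int_{|x|\le s}\int e^{4\jb v}\mu h_{\rm b}(t)\dd v\dd x\le C\exp\Big(-\frac{(R+D-s-r/4)^2}{2t^2}\Big).
\end{equation}
\end{lemma}

We can now show that $y$ has the regularity required of a solution.

\begin{proposition}\label{prop:reg}
For all $(a,b)\in\cK$ we have $\|y\|_{L^2(0,T;V_v)}\le C$, and $\cT(a,b)$ is Lipschitz in $(t,x)$ with a uniform constant. If elements $(a_k,b_k)$ of $\cK$ converge to $(a,b)\in\cK$ pointwise on $(0,T]\times\R^d$, then $\cT(a_k,b_k)\to\cT(a,b)$ locally uniformly.
\end{proposition}

\begin{proof}
All time intervals below are intersected with $[0,T]$. By \eqref{eq:energy}, Lemma \ref{lem:packet} and $a\ge\omega^{63}$,
\[
\int_{t\ge t_{n+1}}\|\nabla_vh_n\|^2\dd t\le C\omega_{n+1}^{-63}\omega_n^{79}\le C\omega_n^{15}.
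\]
For $t\le t_{n+1}$ we compare $h_n$ with $\bar h_n=\bar f_n/\mu$, for which $\|\nabla_v\bar h_n\|^2\le C\omega_n^{19}$. We have
\[
\mu\cL\bar h_n=b\cdot\nabla_v\bar f_n-a\nabla_v\cdot(\nabla_v\bar f_n+v\bar f_n),
\]
and \eqref{eq:K3} applies on the support of $\bar f_n$. Hence $\|e^{\jb v}\cL\bar h_n(t)\|^2\le C\omega(t)^{108}\omega_n^{-41}$. For $k\ge n+1$, estimate \eqref{eq:energy} for $h_n-\bar h_n$ yields
\[
\int_{t_{k+1}}^{t_k}\|\nabla_v(h_n-\bar h_n)\|^2\dd t\le C\omega_{k+1}^{-63}\omega_k^{108}\omega_n^{-41}\le C\omega_k^{44}\omega_n^{-41}.
\]
Summing over $k$, we find $\int_0^T\|\nabla_vh_n\|^2\dd t\le C\omega_n^3$. The first claim now follows from \eqref{eq:dec}, Lemma \ref{lem:bg} and the triangle inequality.

The Lipschitz bound in $x$ follows from \eqref{eq:ab} for $\nabla U$. For $\varphi=U(\bar x-x)$ and $\varphi=U(\bar x-x)v_i$, the derivative
\[
\tfrac{\mathrm d}{\mathrm dt}(y,\varphi)=(y,v\cdot\nabla_x\varphi+E\cdot\nabla_v\varphi-aR_0\varphi)+(E\cdot v,\varphi)
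\]
is bounded uniformly in $\bar x$. This is the Lipschitz bound in $t$.

Finally, let $y_k$ belong to $(a_k,b_k)$. Every weak limit point of $y_k$ in $L^2(0,T;V_v)$ solves the linear problem for $(a,b)$, and it lies in $C([0,T];Y)$ by the second fact in section \ref{sec:lin}. By Lemma \ref{lem:lin} it equals $y$. Thus $\cT(a_k,b_k)\to\cT(a,b)$ in the sense of distributions, and by the Lipschitz bound also locally uniformly.
\end{proof}

\paragraph{Motion of a packet.}
Fix $(a,b)\in\cK$, $n\ge n_0$ and $0<t\le\min(T,2t_n)$. Let $(x_s,v_s)$ be the process that Lemma \ref{lem:rep} associates with $h_n$. We write $z_s,w_s,\theta_s,H_s$ for the values along it. Let $\tau$ be the minimum of $t$ and the first time at which one of the conditions
\begin{equation}\label{eq:stop}
|x_s|<r+s^{3q/2},\qquad|x_s-re_1|<\eta,\qquad|v_s|<1
\end{equation}
fails. Put $N_s=\int_0^s(b-av)\dd s'+Z_s$, with components $(N^1_s,N'_s)$. Up to time $\tau$ we have $v_s'=v_0'+N_s'$ and, by It\^o's formula,
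\begin{equation}\label{eq:ito}
\mathrm dw=q(q-1)\sgn(\theta)|\theta|^{q-2}\dd s+\mathrm dN^1,\qquad\mathrm dH=\big(2w(b-av)\cdot e_1+2a\big)\dd s+\mathrm dQ,
\end{equation}
where $Q_s=\int_0^s2w\dd Z^1$. Suppose that $a+|b|\le\beta$ along the path up to a stopping time $\tau'\le\tau$, for a constant $\beta\le1$. Then the drift parts of $N$ and $H$ are at most $4\beta$, and the quadratic variations of their components are at most $8\beta$. By \eqref{eq:bern},
\begin{equation}\label{eq:dev}
\sup_{s\le\tau'}\big(|N_s|+|H_s-H_0|\big)\le t^{-2}\sqrt\beta
\end{equation}
outside an event of negligible probability. By \eqref{eq:K3} this applies to $\tau'=\tau$ and $\beta=\omega(t)^{54}$. Let $\Omega$ be the event \eqref{eq:dev} for this choice, and let $s_n=t_n-4n^{-3}$.

\begin{lemma}\label{lem:path}
On $\Omega$ the following statements hold.
\begin{itemize}
\item[(i)] For $s\le\tau$ we have $|N_s|\le\omega_n^6$ and $|x_s'|\le2\ell_n$, and the last two conditions in \eqref{eq:stop} are satisfied.
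\item[(ii)] For $s\le\min(\tau,s_n)$ we have $w_s>0$, $|\theta_s-s+t_n|\le3n^{-3}$ and $|x_s|<r$.
\item[(iii)] If $t\le t_{n-7}$, then $\tau=t$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $t\le2t_n$, we have $t^{-2}\omega(t)^{27}\le\omega(t)^{26}\le\omega_n^6$. For $s\le\tau$ this gives $|N_s|\le\omega_n^6$, $|H_s|\le2\omega_n^6$, $|v_s'|\le2\ell_n$ and $|x_s'|\le2\ell_n$. By \eqref{eq:clock}, $|\dot\theta|$ differs from one by at most $\omega_n$ whenever $|\theta|\ge n^{-3}$.

Initially $w_0>0$ and $|\theta_0+t_n|\le2n^{-3}$. Hence $w_s>0$ and $|\theta_s-s+t_n|<3n^{-3}$ until $\theta$ reaches $-n^{-3}$, and this cannot happen up to time $s_n$. For these times $|x_s|\le r-n^{-3q}+2\ell_n<r$, which proves (ii).

For $s_n\le s\le\tau$ the bound on $|\dot\theta|$ gives $|\theta_s|\le s-t_n+12n^{-3}$. In particular $|\theta_s|\le2t_n$ on $[0,\tau]$. As $w^2=H+q^2|\theta|^{2q-2}$, this completes (i). If $t\le t_{n-7}$ and $s_n\le s\le\tau$, then $|x_s|\le r+(8n^{-2})^q+2\ell_n<r+s^{3q/2}$. So no condition in \eqref{eq:stop} fails, and (iii) follows.
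\end{proof}

The next proposition is the core of the construction.

\begin{proposition}\label{prop:inv}
The mapping $\cT$ takes $\cK$ into itself. If $(a,b)\in\cK$ is quiet on $(0,t]$, then $\cT(a,b)$ is quiet at time $t$ with strict inequality. The same holds with ``noisy'' in place of ``quiet''.
\end{proposition}

\begin{proof}
We estimate the contributions of the terms in \eqref{eq:dec} to $a[y]+|b[y]|$ at $(t,x)$. For $|x|\le7r/4$ the background contributes $o(\omega(t)^{61})$, by \eqref{eq:bg} with $s=R+7r/4$ and \eqref{eq:gauss}. The packet $h_n$ contributes at most
\[
m_n\,\E\big[U(x-x_t)(1+|v_t|)\big].
\]
By \eqref{eq:vel} we have $\E(1+|v_t|)^2\le C$. So this contribution is at most $Cm_n$, and the part which comes from an event of negligible probability is $m_n$ times a negligible quantity.

\emph{Step 1. Invariance of $\cK$.} We have already checked \eqref{eq:K1}, and \eqref{eq:K2} follows from Lemma \ref{lem:bg}. Let $|x|\le r+t^{3q/2}$. The packets with $t_n<t+2t^{3/2}$ have total mass at most $C\omega(t+2t^{3/2})^{55}=\omega(t)^{55+o(1)}$. For each remaining packet we have $t\le t_{n+1}$, so that $t_n-t\ge n^{-2}/2$. By Lemma \ref{lem:path}, on $\Omega$,
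\[
|x_t|\le r-\big(\tfrac34(t_n-t)\big)^q+2\ell_n\le r-\big(\tfrac12(t_n-t)\big)^q\le r-t^{3q/2}.
\]
Then $|x-x_t|\le2r$ and $U(x-x_t)=0$. The sum of all contributions is $o(\omega(t)^{54})$, which proves \eqref{eq:K3}.

\emph{Step 2. The quiet case.} We claim that every packet with $t\le2t_n$ satisfies
\begin{equation}\label{eq:stay}
|x_t|<r+\ell(t)\quad\text{outside an event of negligible probability.}
\end{equation}
For $t\le s_n$ this is contained in Lemma \ref{lem:path}. Let $t>s_n$, and let $\tau_*$ be the minimum of $\tau$ and the first time at which $|x_s|\ge r+\ell(s)$. We apply \eqref{eq:dev} with $\tau'=\min(\tau_*,t_{n-1})$ and $\beta=\omega_{n-1}^{61}$, and we work on the intersection of this event with $\Omega$. Since $t^{-2}\sqrt\beta\le\delta_n/2$, we have $|N_s|\le\delta_n/2$ and $H_s\le-\delta_n/2$ on $[0,\tau']$. In particular $z_s<0$ there.

If $\tau_*>t_{n-1}$, we show that the particle has turned around by time $t_{n-1}$. The function $\tilde w=w-N^1$ is continuously differentiable. On $[0,t_{n-1}]$, by \eqref{eq:ito},
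\[
\tfrac{\mathrm d}{\mathrm ds}\tilde w=-q(q-1)|\theta|^{q-2}<0,\qquad\tilde w^2\le2w^2+2|N|^2\le2(w^2-H)=2q^2|\theta|^{2q-2}.
\]
Consequently $\sgn(\tilde w)|\tilde w|^{1/(q-1)}$ has derivative at most $-c$, except at the single possible zero of $\tilde w$. At time $s_n$ it is at most $Cn^{-3}$, by Lemma \ref{lem:path}(ii). Since $t_{n-1}-s_n\ge n^{-2}$, we obtain $\tilde w_{t_{n-1}}\le-cn^{-2(q-1)}$. From then on, as long as $z<0$, the function $\tilde w$ decreases and $w\le\tilde w+\omega_n^6<0$. So $z$ decreases as well.

In either case $z_s<0$ on all of $[0,\tau_*]$. For $s_n\le s\le\tau_*$ it follows that
\[
|x_s|\le(r^2+4\ell_n^2)^{1/2}\le r+2\ell_n^2/r<r+\ell(s)<r+s^{3q/2}.
\]
Together with Lemma \ref{lem:path}(i) and (ii), this shows $\tau_*=t$ and proves \eqref{eq:stay}.

Now let $|x|\le r+\ell(t)$. If $|x_t|<r+\ell(t)$, then $|x-x_t|\le2r+2\ell(t)$. Since $U$ is smooth and vanishes on $B_{2r}$, this gives $U(x-x_t)\le C\ell(t)^{124d}=C\omega(t)^{62}$. The packets with $2t_n<t$ have total mass at most $C\omega(t/2)^{55}=C\omega(t)^{220}$. The sum of all contributions is therefore $o(\omega(t)^{61})$.

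\emph{Step 3. The noisy case.} Choose $n$ with $t_{n-6}<t\le t_{n-7}$. Then $n\ge n_0$, $\omega_n=\omega(t)^{1+o(1)}$, and $\tau=t$ on $\Omega$. We show that a fraction $\omega(t)^{3+o(1)}$ of this packet passes the barrier.

We stop the martingale $Q$ from \eqref{eq:ito} at $\tau$, and also when $|Q|$ reaches $\Lambda=2t^{-2}\omega(t)^{27}$. On $\Omega$ it is not stopped before time $t$. For $s\in[t_{n+2},t_{n+1}]$, Lemma \ref{lem:path} gives $n^{-2}/2\le|\theta_s|\le3n^{-2}$ on $\Omega$. Hence $|x_s-re_1|\le(4s^2)^q$ and $w_s^2\ge n^{-C}$. Since $(a,b)$ is noisy, the quadratic variation of $Q$ at time $t_{n+1}$ is, on $\Omega$, at least
\[
\int_{t_{n+2}}^{t_{n+1}}8a(s,x_s)w_s^2\dd s\ge n^{-C}\omega_{n+2}^{59}\ge n^2\delta_n^2 .
\]
Let $\sigma_1$ be the first time at which $Q=4\delta_n$, and let $\Gamma=\{\sigma_1\le t_{n+1}\}$. By the Dambis-Dubins-Schwarz theorem \cite{RY}, $Q$ is a Brownian motion evaluated at its quadratic variation. A Brownian motion stays below $4\delta_n$ up to time $n^2\delta_n^2$ with probability at most $C/n$. Thus $\Prob(\Gamma)\ge1/2$.

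Let $\sigma_2$ be the first time after $\sigma_1$ at which $Q=3\delta_n$. Optional stopping yields
\[
\delta_n\Prob(\Gamma)=\E\big[(Q_{\min(\sigma_2,t)}-3\delta_n)1_\Gamma\big]\le\Lambda\,\Prob(\Gamma\cap\{\sigma_2>t\}).
\]
The complement of $\Omega$ has negligible probability. Therefore $\Omega'=\Omega\cap\Gamma\cap\{\sigma_2>t\}$ satisfies
\[
\Prob(\Omega')\ge\frac{\delta_n}{4\Lambda}=\omega(t)^{3+o(1)}.
\]
On $\Omega'$ we have $H_s\ge-2\delta_n+3\delta_n-4\omega(t)^{54}>0$ for $s\in[t_{n+1},t]$. Hence $w$, which is positive at time $t_{n+1}$, cannot vanish. By \eqref{eq:clock}, $\dot\theta\ge1$ on this interval except for at most one instant. With Lemma \ref{lem:path}(ii) at time $t_{n+1}$ we obtain $\theta_t\ge t-t_n-3n^{-3}\ge5t^2$.

Now let $|x+re_1|\le(4t^2)^q$. On $\Omega'$ we have $|x-x_t|=2r+o(1)$ and
\[
|x-x_t|\ge2r+(5^q-4^q)t^{2q}\ge2r+t^{2q}.
\]
Assumption \ref{ass:U} with $\sigma=1/q$ gives $U(x-x_t)\ge\exp(-o(t^{-2}))=\omega(t)^{o(1)}$. All terms in \eqref{eq:dec} are nonnegative, and so
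\[
a[y](t,x)\ge m_n\Prob(\Omega')\,\omega(t)^{o(1)}\ge\omega(t)^{58+o(1)}>\omega(t)^{59}.
\]
The packet $h_n^-$ gives the same bound on the ball around $re_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:reg} and \eqref{eq:dec}, every fixed point $(a,b)$ of $\cT$ in $\cK$ yields a nonnegative solution $y$ with $a[y]=a$.

The pairs in $\cK$ which are quiet on $(0,T]$ form a nonempty closed convex set in the topology of locally uniform convergence. The same is true of the noisy pairs. By Propositions \ref{prop:reg} and \ref{prop:inv}, $\cT$ maps each of these sets continuously into a compact subset of itself. The Schauder-Tychonoff theorem provides a quiet and a noisy fixed point. The corresponding solutions have different values of $a[y](t,re_1)$ for every $t\in(0,T]$.

To obtain a continuum, we show that each $\lambda$ with $\omega(T)^{61}<\lambda<\omega(T)^{59}$ is the value $a(T,re_1)$ of a fixed point. For $k>2/T$ set
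\[
\nu_k(t)=\min\{1,(2-kt)_+\},\qquad\vartheta_k(a)=\min\{1,k(\lambda-a(T,re_1))_+\},
\]
and
\[
\cT_k(a,b)=(1-\nu_k)\cT(a,b)+\nu_k\big((1-\vartheta_k(a))a^{\rm q}+\vartheta_k(a)a^{\rm n},\,0\big).
\]
The conditions defining $\cK$ are convex at each fixed time. So $\cT_k$ maps $\cK$ continuously into a compact subset of $\cK$, and it has a fixed point $(a_k,b_k)$.

Suppose that $\vartheta_k(a_k)=0$. Then $(a_k,b_k)$ equals $(a^{\rm q},0)$ on $(0,1/k]$. At every later time it is a convex combination of this pair and $\cT(a_k,b_k)$. Let $(0,t^*]$ be the largest interval on which it is quiet. If $t^*<T$, then by Proposition \ref{prop:inv} and continuity $\cT(a_k,b_k)$ is quiet somewhat beyond $t^*$. The same then holds for $(a_k,b_k)$, which is impossible. Hence $t^*=T$ and $a_k(T,re_1)<\lambda$, which contradicts $\vartheta_k(a_k)=0$. In the same way, $\vartheta_k(a_k)=1$ would make $(a_k,b_k)$ noisy on $(0,T]$ and give the contradiction $a_k(T,re_1)>\lambda$. Thus $0<\vartheta_k(a_k)<1$, and so $|a_k(T,re_1)-\lambda|<1/k$.

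A subsequence of $\cT(a_k,b_k)$ converges locally uniformly to some $(a,b)\in\cK$. Since $(a_k,b_k)=\cT(a_k,b_k)$ for $t\ge2/k$, the pairs $(a_k,b_k)$ converge along this subsequence to $(a,b)$ pointwise for $t>0$. Proposition \ref{prop:reg} gives $\cT(a,b)=(a,b)$, and clearly $a(T,re_1)=\lambda$.
\end{proof}

\section{Conclusion}

The control-to-state mapping of \eqref{eq:kfp} can be set-valued, even for a smooth communication rate, a constant control and nonnegative states. For nonnegative solutions and $U\in C_0^\infty$ this requires both a force that is not Lipschitz and a diffusion coefficient that degenerates. No finite Sobolev exponent can replace the Lipschitz condition in Theorem \ref{thm:lip}. In Proposition \ref{prop:nondeg}, the bound $|\{U>0\}|$ cannot be multiplied by any constant greater than one that is independent of $U$.

The construction uses that $U$ vanishes near the origin. We do not know whether nonnegative solutions are unique for bounded forces if $U$ has compact support and $U(0)>0$, or whether the datum can be taken smooth. We have also not shown that the control in Theorem \ref{thm:main} is optimal for some tracking problem. It thus remains open whether, without the smallness conditions of \cite[Proposition 13]{BK}, an optimal control can have two states of minimal cost.

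\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $\Phi(t,x,v)$ be smooth with $\partial_t\Phi=-K\jb v$ and $|\nabla_x\Phi|,|\nabla_v\Phi|\le1$. For $\tilde h=e^\Phi h$ the equation becomes $\partial_t\tilde h+v\cdot\nabla_x\tilde h+\mathcal B\tilde h=e^\Phi g$, where
\[
\langle\mathcal B\tilde h,\varphi\rangle=\big(aP-\tilde hE,\nabla_v\varphi+\varphi\nabla_v\Phi\big)+\big((K\jb v-v\cdot\nabla_x\Phi)\tilde h,\varphi\big)
\]
and $P=\nabla_v\tilde h-\tilde h\nabla_v\Phi=e^\Phi\nabla_vh$. This form is bounded on $V_v$. We have
\[
P\cdot(\nabla_v\tilde h+\tilde h\nabla_v\Phi)\ge\tfrac12|P|^2-2\tilde h^2,\qquad(\tilde hE,\nabla_v\tilde h)=\tfrac12\big((E\cdot v)\tilde h,\tilde h\big).
\]
Since $K\ge5M+5$, it follows for every coefficient $0\le a\le M+1$ that
\begin{equation}\label{eq:coer}
\langle\mathcal B\tilde h,\tilde h\rangle\ge\tfrac12\|\sqrt a\,P\|^2+\|\tilde h\|^2 .
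\end{equation}

Let $h\in\mathcal Y_{-1}$ be a solution with $h_0\ge0$ and $g\ge0$, and take $\Phi=-\jb x-Kt\jb v$. By \eqref{eq:chain} and \eqref{eq:coer}, the norm of the negative part of $\tilde h$ is nonincreasing on $(0,T]$. It tends to zero as $t\to0$. This proves positivity, and by linearity also uniqueness.

For existence take $\Phi=\kappa\jb x+(1-Kt)\jb v$, and replace $a$ by $a+\epsilon$ with $0<\epsilon\le1$. Then $\mathcal B$ is coercive, and Lions' theorem gives a solution $\tilde h_\epsilon$. By \eqref{eq:chain} and \eqref{eq:coer},
\[
\|\tilde h_\epsilon(t)\|^2+\int_0^t\|\sqrt a\,P_\epsilon\|^2\dd s\le\Big(\|e^{\Phi(0)}h_0\|+\int_0^t\|e^\Phi g\|\dd s\Big)^2 .
\]
Along a sequence $\epsilon\to0$, the functions $\tilde h_\epsilon$ converge weakly in $L^2(\tau,T;V_v)$ for all $\tau>0$. By the equation they also converge weakly in $Y$ at each time. The limit $\tilde h$ is weakly continuous, solves the equation and satisfies the same estimate. It is strongly continuous on $(0,T]$ by the second fact in section \ref{sec:lin}. It is strongly continuous at $t=0$ because $\limsup_{t\to0}\|\tilde h(t)\|\le\|\tilde h(0)\|$. Since $0\le\Phi-\kappa\jb x\le\jb v$, estimate \eqref{eq:energy} follows.
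\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
We use the notation of \eqref{eq:diff}, with $y_1$ nonnegative. We follow the classical duality method for degenerate diffusions, cf.\ \cite{SV}. The coefficients $a=a[y_1]\ge0$ and $b=b[y_1]$ have bounded continuous $x$-derivatives of all orders. Taylor's formula and $a\ge0$ imply $|\nabla_xa|^2\le Ca$. Hence, for $a_\epsilon=a+\epsilon$, the functions $\sqrt{a_\epsilon}$ are Lipschitz in $x$ uniformly in $\epsilon\in(0,1]$.

Let $E_\epsilon=b-u_\epsilon\alpha_\epsilon$ with mollifications $u_\epsilon$ and $\alpha_\epsilon$. Consider \eqref{eq:sde} with noise amplitude $\sqrt{2a_\epsilon}$ and velocity drift $E_\epsilon-a_\epsilon v/\jb{\epsilon v}$. The coefficients of this equation have bounded derivatives of every positive order in $(x,v)$. Fix $t$ and $\bar x$, and let $\phi$ be one of the functions $U(\bar x-x)$ and $U(\bar x-x)v_i$. Define $\varphi(s,x,v)=\E\phi(x_t,v_t)$, where the process starts from $(x,v)$ at time $s\le t$. Then $\varphi$ is a classical solution to the backward Kolmogorov equation \cite[Chapter 5]{Fri}, which can be written as
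\[
\partial_s\varphi+v\cdot\nabla_x\varphi+\tilde E_\epsilon\cdot\nabla_v\varphi=a_\epsilon R_0\varphi,\qquad\tilde E_\epsilon=E_\epsilon+a_\epsilon\Big(v-\frac v{\jb{\epsilon v}}\Big).
\]

Let $v^*$ be the maximal speed of the process on $[s,t]$. Gronwall's inequality and \eqref{eq:bern} give $\E e^{jv^*}\le C_je^{C_j|v|}$ for every $j>0$. The derivative $J$ of the flow solves a linear equation whose drift matrix is bounded by $C(1+v^*)$ and whose noise matrices are bounded by $C$. By It\^o's formula, $\E[|J_t|^4e^{-C(1+v^*)}]\le C$. The Cauchy-Schwarz inequality then gives $\E|J_t|^2\le Ce^{C|v|}$. Since $U$ has compact support, we also have $|\nabla\phi(x_t,v_t)|\le Ce^{Cv^*-|x-\bar x|}$. Altogether,
\begin{equation}\label{eq:grad}
|\nabla\varphi(s,x,v)|\le Ce^{C|v|-|x-\bar x|}
\end{equation}
with $C$ independent of $\epsilon,s,t$ and $\bar x$. For fixed $\epsilon$, the same argument gives bounds of this form for $\varphi$, $\nabla^2\varphi$ and $\partial_s\varphi$. So $\varphi$ may be used as a test function in \eqref{eq:diff}, and we obtain
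\[
(\hat y(t),\phi)=\int_0^t\big(\hat b(1+y_2)-\hat a\nabla_vy_2+(E-\tilde E_\epsilon)\hat y+\epsilon\nabla_v\hat y,\ \nabla_v\varphi\big)\dd s .
\]
As $\epsilon\to0$, the last two terms vanish by \eqref{eq:grad} and dominated convergence. The left hand side is $\hat a(t,\bar x)$ or $\hat b_i(t,\bar x)$. Thus $m(t)=\|\hat a(t)\|_{L^\infty}+\|\hat b(t)\|_{L^\infty}$ satisfies
\[
m(t)\le C\int_0^t\big(1+\|y_2(s)\|_{V_v}\big)m(s)\dd s,
\]
and hence $m=0$. Repeating the argument with an arbitrary $\phi\in C_0^\infty(\R^{2d})$ gives $\hat y=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bg}]
We split $\zeta$ into its restrictions to unit cubes and apply Lemma \ref{lem:rep} to each nonzero piece. By Lemma \ref{lem:lin} with $\kappa=-1$, the solutions add up to $h_{\rm b}$. Hence, for $\phi\ge0$,
\[
\int\phi\,\mu h_{\rm b}(t)\dd x\dd v=\int\zeta(x_0)\mu(v_0)\,\E[\phi(x_t,v_t)\mid x_0,v_0]\dd x_0\dd v_0,
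\]
where the processes satisfy \eqref{eq:vel}.

\emph{Step 1. The lower bound.} Write $x=|x|\mathbf e$ with a unit vector $\mathbf e$, and put $\xi=x+(R-3\eta)\mathbf e$ and $L=(D+r/2-|x|)_+$. Consider the initial points with
\[
|x_0-\xi-L\mathbf e|\le\eta/2,\qquad|v_0+L\mathbf e/t|\le1 .
\]
Since $\eta\le r/10$, they satisfy $|x_0|\ge R+D+\eta$, so that $\zeta(x_0)=1$. Their mass is at least
\[
\frac{|B_1||B_{\eta/2}|}{(2\pi)^{d/2}}\exp\Big(-\frac{(L+t)^2}{2t^2}\Big)\ge\frac{|B_1||B_{\eta/2}|}{\sqrt e\,(2\pi)^{d/2}}\exp\Big(-\frac{(D+r-|x|)_+^2}{2t^2}\Big).
\]
With conditional probability at least $1/2$ we have $Z_t^*\le1$. Since $t|v_0|\le D+r$, estimate \eqref{eq:vel} then gives $|x_t-\xi|\le\eta/2+Ct\le2\eta$. Thus $R-5\eta\le|x-x_t|\le R-\eta$, and \eqref{eq:K2} follows from the definition of $c_0$.

\emph{Step 2. The upper bound.} Let $v^*=\sup_{s'\le t}|v_{s'}|$ and $\vartheta=1-r/(4(R+D))$. Given $x_0$, the velocity $v_0$ is standard Gaussian. By \eqref{eq:vel}, for each $\epsilon>0$ and small $t$,
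\[
(v^*)^2\le(1+\epsilon)|v_0|^2+C_\epsilon\big(1+(Z_t^*)^2\big).
\]
Since $\vartheta<1$, the tail bound in \eqref{eq:vel} yields $\E[\exp(4\jb{v^*}+\vartheta^2(v^*)^2/2)\mid x_0]\le C$ for small $t$. If $|x_t|\le s$, then $tv^*\ge|x_0|-s$. The left hand side of \eqref{eq:bg} is therefore at most
\[
C\int_{|x_0|\ge R+D}\exp\Big(-\frac{\vartheta^2(|x_0|-s)^2}{2t^2}\Big)\dd x_0\le C\exp\Big(-\frac{\vartheta^2(R+D-s)^2}{2t^2}\Big).
\]
As $\vartheta(R+D-s)\ge R+D-s-r/4>0$, this proves \eqref{eq:bg}.

\emph{Step 3. The gradient.} For $|x|\ge D+r$ we have $a\ge c_0$. On this region the claim follows from \eqref{eq:energy} applied to $h_{\rm b}-1$, which solves $\cL(h_{\rm b}-1)=E\cdot v$.

For the remaining region we first note that
\[
\cL e^{Kt\jb v}\ge\big(K-(d+3)M\big)\jb v\,e^{Kt\jb v}\ge0 .
\]
Lemma \ref{lem:lin} therefore gives $h_{\rm b}\le e^{Kt\jb v}\le e^{\jb v}$. We cover $B_{D+r}$ by finitely many shells $s-r/4\le|x|\le s$ with $0<s\le D+r$. For each of them choose $\chi_s\in C_0^\infty(B_{s+r/4})$ equal to one on $B_s$. The function $\chi_sh_{\rm b}$ vanishes at $t=0$ and solves $\cL(\chi_sh_{\rm b})=g$ with $g=(v\cdot\nabla\chi_s)h_{\rm b}$. By the pointwise bound, \eqref{eq:bg} and $R>2r$,
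\[
\|e^{\jb v}g(t)\|^2\le C\int_{|x|\le s+r/4}\int e^{4\jb v}\mu h_{\rm b}(t)\dd v\dd x\le C\exp\Big(-\frac{(D-s+3r/2)^2}{2t^2}\Big).
\]
On the shell, \eqref{eq:K2} gives $a\ge c_0\exp(-(D-s+5r/4)^2/(2t^2))$. By \eqref{eq:energy}, the integral of $\mu|\nabla_vh_{\rm b}|^2$ over the shell, all velocities and the times in $[t_{k+1},t_k]\cap[0,T]$ is at most
\[
C\exp\Big(\tfrac12(k+1)^2\big(D-s+\tfrac54r\big)^2-\tfrac12k^2\big(D-s+\tfrac32r\big)^2\Big).
\]
Since $D-s+\frac54r>0$, these numbers are summable in $k$.
\end{proof}

\end{document}
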